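# Near-Equilibrium Sequential Detection of General Signals in Independent Noise with Eavesdropping Byzantine Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sequential detection of a signal by $s$ sensors, an unknown fixed subset of which is controlled by an adversary. Without the signal, the observations are independent noise of known law. With it, they follow any known law with positive densities, so the signal may couple the sensors, have memory, or start at a random time. The adversary reads a prescribed part of the past and present honest observations. The detector must raise an alarm quickly while keeping the probability of ever raising a false one below $\alpha$.

We construct an attack and an audited likelihood ratio test that form an equilibrium up to a random shift of the log-threshold. The shift has an exponential tail bound that depends only on the number of attacker types. One test serves all compromised sets.

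For a change between i.i.d. laws at independent sensors, with a change time uniform on $N$ instants and an honest majority, the expected delay is optimal up to an additive constant when $\alpha\log N\le1$. For finite divergences, we find this delay to first order as $\alpha\to0$, for all eavesdropping lags. Unlike the value of the game with a constant state, it depends on what the adversary can see.

## I. INTRODUCTION

A monitoring network should report an event soon after it begins and stay silent otherwise. An adversary who has captured some sensors can hide a real event or fake one. The designer needs to know how much delay this forces, and which detector attains it.

Li, Mo and Hao [1] answered this question for a constant binary state observed through i.i.d. measurements. With $c<s/2$ compromised sensors, a flip attack and a voting rule form an asymptotic equilibrium. Error probability $\alpha$ then costs about $\log(1/\alpha)/((s-2c)I)$ samples, where $I$ is a Kullback–Leibler (K–L) divergence.

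In that model, no sensor carries information about another under either hypothesis. This property is lost when the starting time, amplitude or waveform of the signal is random. A suspect sensor can then tell the detector where to look, and an eavesdropper can choose when to lie.

We study the one-sided game, in which the only decision is an alarm. We assume independent noise under the null hypothesis, a known signal law with positive densities, and a finite list of attacker types. Each type controls a fixed set of sensors and reads a prescribed part of the honest data. The results are as follows.

1. For attackers that cannot see the future, one explicit statistic governs the game. No detector stops much before it reaches $\log(1/\alpha)$, and our detector stops soon after. Both gaps are shifts of the threshold, with tail bounds independent of the signal, of $\alpha$ and of the attacker's view (Theorems 1–3).
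2. For stationary ergodic signals of finite divergence rate and fixed lags, the optimal stopping time is $\log(1/\alpha)/\Gamma$ to first order in probability, where $\Gamma$ is the growth rate of this statistic (Theorem 4).
3. For a uniformly distributed change point at independent sensors with an honest majority, the detector is optimal up to an additive constant when $\alpha\log N\le1$. For finite divergences its first-order delay has a closed form (Theorems 5 and 6).

The table specializes the last two results to exchangeable sensors, $c<s/2$ of them compromised, as $\alpha\to0$. Here $\Phi(u)$ is the divergence rate of $u$ sensors. The last row is the benchmark of Proposition 1.

| Honest data seen by the attacker | Rate $\Gamma$, stationary signal | Optimal delay, change time uniform on $N$ instants |
|---|---|---|
| None | $\Phi(s-c)-\Phi(c)$ | $\max\left\{\frac{\log(N/\alpha)}{(s-c)I},\frac{\log(1/\alpha)}{(s-2c)I}\right\}$ |
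| Past and present | between $\Phi(s-2c)$ and $\frac{s-2c}{s-c}\Phi(s-c)$ | $\frac{\log N}{(s-c)I}+\frac{\log(1/\alpha)}{(s-2c)I}$ |
| Future as well | $\Phi(s-2c)$ | $\frac{\log(N/\alpha)}{(s-2c)I}$ |

In the model of [1], $\Phi(u)=uI$ and $N=1$, and the three rows coincide.

*Related Work:*

The factor $s-2c$ appears in fixed-sample testing [2] and in distributed sequential testing [3]. Byzantine change detection was introduced by Bayraktar and Lai [4]. Under Lorden's criterion with mean time $\gamma$ to false alarm, Fellouris, Bayraktar and Lai [5] attained the delay $\log\gamma/((s-2c)I)$, and Huang, Huang and Lin [6] proved a matching converse. Lorden's criterion conditions on the worst pre-change history. We average over that history, so the smaller delays above do not conflict with [6]. In state estimation, Mishra et al. [7] used limits on the attacker's knowledge to match a worst-case oracle.

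Least favorable laws in robust testing go back to Huber [8]. Brandão et al. [9] and Modak et al. [10] treat adversaries that choose the law of each sample from a convex set after seeing the whole past. A supermartingale for a class of laws remains one for its fork-convex hull [11], so it cannot profit from an attacker's ignorance of the past. This is the main obstacle here.

Our statistic is a causally conditioned likelihood ratio, a notion from the theory of directed information [12]. At each fixed time it is a log-optimal e-value in the sense of [13], [14]. Stopping when it crosses a threshold is, however, unsafe (Remark 2). The main new step is an audit that repairs this at constant cost. The audit draws on error spending [15] and on the trimming of sections used for van Lambalgen's theorem [16]. The comparison in Theorem 3 is in the spirit of Bell and Cover [17], and the proof of Theorem 4 adapts an argument of Algoet and Cover [18]. The two-term delay in the table resembles Burnashev's formula for coding with feedback [19].

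Section II sets up the game and Section III gives the two strategies. Section IV evaluates the game for specific signals, Section V gives examples, and Section VI concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $\inf\emptyset=\infty$. For a set $\mathcal A$ of sensors, $\mathcal A_n=\mathcal A\times[n]$. Logarithms are natural. The symbols $O_P$ and $o_P$ denote orders in probability.

## II. PROBLEM FORMULATION

### A. Signal Model

Sensor $i\in\mathcal S=[s]$ observes a real number $x_i(k)$ at each time $k\ge1$. We call $(i,k)$ a *cell* and write $x_F$ for the observations in a set $F$ of cells.

Under $H_0$ all cells are independent, and $x_i(k)$ has the noise law $\nu_i$. The joint law is $\mathbb P_0$. Under $H_1$ the joint law is $\mathbb P_1$. Both laws are known.

**Assumption 1 (Positive Densities).** For every finite $F$, the $\mathbb P_1$-law of $x_F$ has a density $\Lambda_F:\mathbb R^F\to(0,\infty)$ with respect to its $\mathbb P_0$-law. For $F\subseteq F'$, integrating $\Lambda_{F'}$ over $F'\setminus F$ against the noise law gives $\Lambda_F$ at every point. Also $\Lambda_\emptyset=1$.

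This holds, for example, for any random signal added to independent white Gaussian noise. No stationarity or independence is assumed under $H_1$.

### B. Byzantine Attack

The fusion center receives values $y_i(k)$, which equal $x_i(k)$ at honest sensors. It knows a list of $M$ attacker types, but not which one is present.

**Assumption 2 (Attacker Types).** Type $j\in[M]$ has a compromised set $\mathcal C_j\subsetneq\mathcal S$ and a *view*, which is a deterministic increasing sequence of cell sets
$$\mathcal W^j_n\subseteq(\mathcal S\setminus\mathcal C_j)\times[n].$$
Under $H_0$, an attack $g$ of type $j$ sends
$$y_{\mathcal C_j}(n)=g_n(\omega,x_{\mathcal W^j_n}),$$
where $g_n$ is measurable and the seed $\omega$ is independent of the honest observations. The seed may contain all true observations of $\mathcal C_j$. Under $H_1$, the compromised sensors may send anything.

We write $\mathbb P_\theta^g$ for the law under $H_\theta$ and attack $g$. The main examples of views are given by *lags* $d_i^j\in\{0,1,\dots,\infty\}$:
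$$\mathcal W^j_n=\{(i,k):\ i\notin\mathcal C_j,\ 1\le k\le n-d^j_i\}.$$
The attacker is *blind* if all lags are infinite, as in [1]. It works in *real time* if all lags are zero, as in [5], [6].

### C. Performance Metric

A detector is a stopping time $T\in\{1,2,\dots,\infty\}$ of the received data, possibly using an independent private seed. Fix levels $\alpha_j\in(0,1)$ and put $L_j=\log(1/\alpha_j)$. The detector is *valid* if
$$\mathbb P_0^g[T<\infty]\le\alpha_j\quad\text{for every $j$ and every attack $g$ of type $j$.}\tag{1}$$

Under $H_1$ the detector wants $T$ small and the attacker wants it large. We call the sets $\mathcal A=\mathcal S\setminus\mathcal C_j$ *candidate honest sets*, and measure speed separately for each of them. Including a type with $\mathcal C_j=\emptyset$ covers operation without attack.

## III. NEAR-EQUILIBRIUM STRATEGY PAIR

Assumptions 1 and 2 are in force throughout this section.

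### A. Preliminary Results

Suppose the sensors of a candidate set $\mathcal A$ indicate a signal. The detector must rule out a forgery by each type $j$. For the pair $(\mathcal A,j)$, split $\mathcal A$ into suspect sensors and the rest:
$$\mathcal U=\mathcal A\cap\mathcal C_j,\qquad \mathcal B=\mathcal A\setminus\mathcal C_j.$$
The cells of $\mathcal A$ known to the attacker just after and just before its $n$-th move are
$$V_n=\mathcal U_n\cup(\mathcal W^j_n\cap\mathcal B_n),\qquad V_n^-=\mathcal U_{n-1}\cup(\mathcal W^j_n\cap\mathcal B_n).$$
Thus $V_0=\emptyset$ and $V_{n-1}\subseteq V_n^-\subseteq V_n\subseteq\mathcal A_n$. Evaluating all densities at the received data, define
$$K_n=\prod_{k=1}^n\frac{\Lambda_{V_k}}{\Lambda_{V_k^-}},\qquad G_n=\prod_{k=1}^n\frac{\Lambda_{V_k^-}}{\Lambda_{V_{k-1}}},\qquad S_n=\log\frac{\Lambda_{\mathcal A_n}}{K_n}.\tag{2}$$
Note that $K_nG_n=\Lambda_{V_n}$. We call $S_n=S_n^{\mathcal A,j}$ the *net evidence*. It is the log-likelihood ratio of $\mathcal A$ minus the part that type $j$ could have manufactured. Its passage times are
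$$\tau_{\mathcal A,j}(z)=\inf\{n\ge1:S_n^{\mathcal A,j}\ge L_j+z\},\qquad \tau_{\mathcal A}(z)=\max_j\tau_{\mathcal A,j}(z).\tag{3}$$
They depend only on the data of $\mathcal A$.

**Remark 1.** For a blind attacker, $S_n=\log(\Lambda_{\mathcal A_n}/\Lambda_{\mathcal U_n})$. For a real-time attacker, $S_n=\log G_n$, which scores the new data of $\mathcal B$ using predictions from the past of $\mathcal A$. In the model of [1], $S_n$ is the summed log-likelihood ratio of $\mathcal B$ for every view.

The following lemma is proved in Section VII-A.

**Lemma 1.** Fix $(\mathcal A,j)$.

1. Under $\mathbb P_0^g$, for any attack of type $j$, put $\mathcal G_n=\sigma(\omega,x_{\mathcal W_n^j})$. Then $y_{V_n}$ is $\mathcal G_n$-measurable. The cells of $\mathcal A_n\setminus V_n$ have the noise law and are independent of $\mathcal G_n$. The process $G_n$ is a $\mathcal G_n$-martingale of mean one.
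2. Under $\mathbb P_1$ with $\mathcal A$ honest, $1/K_n$ and $1/G_n$ are mean-one martingales for $\sigma(x_{V_n})$. The process $e^{-S_n}$ is a mean-one martingale for $\sigma(x_{\mathcal A_n})$.

We also use Ville's inequality: a positive martingale starting at 1 ever reaches $e^z$ with probability at most $e^{-z}$.

### B. Attack Strategy

The attack has one part for each hypothesis.

*Masking.* Under $H_1$, the sensors outside $\mathcal A$ send fresh independent noise. Denote the resulting law by $\mathbb P_1^{\mathcal A}$. Up to time $n$, the received data have density $\Lambda_{\mathcal A_n}$ with respect to $\mathbb P_0$.

*Imitation.* Under $H_0$, type $j$ draws $y_{\mathcal U}(n)$ from the density $\Lambda_{V_n}/\Lambda_{V_n^-}$ with respect to the noise law, and leaves its other sensors unchanged. In words, it sends what $\mathcal U$ would show if the signal were present, given what it has seen and sent on $\mathcal A$. This is an attack of type $j$. All cells outside $\mathcal U$ are fresh noise, so the received data up to time $n$ have density $K_n$.

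In the model of [1], the two parts reduce to the flip attack.

**Theorem 1.** For every valid detector $T$, every pair $(\mathcal A,j)$ and every $z\ge0$,
$$\mathbb P_1^{\mathcal A}\big[T<\infty,\ S_T^{\mathcal A,j}\le L_j-z\big]\le e^{-z}.\tag{4}$$
Consequently,
$$\mathbb P_1^{\mathcal A}\big[T<\tau_{\mathcal A}(-z)\big]\le Me^{-z}.\tag{5}$$

*Proof.* Let $\mathbb Q$ be the law under imitation. Up to time $n$, the likelihood ratio of $\mathbb P_1^{\mathcal A}$ to $\mathbb Q$ on the received data is $e^{S_n}$. The left side of (4) therefore equals
$$\sum_{n\ge1}\mathbb E_{\mathbb Q}\big[e^{S_n};\ T=n,\ S_n\le L_j-z\big]\le e^{L_j-z}\,\mathbb Q[T<\infty]\le e^{-z}.$$
If $T<\tau_{\mathcal A}(-z)$, the event in (4) occurs for some $j$. This gives (5). ∎

### C. Detection Strategy

Theorem 1 suggests stopping when the net evidence passes $L_j$. That rule is safe against imitation, but it can fail completely against other attacks of the same type.

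**Remark 2.** Let all sensors change from $N(0,1)$ to $N(1,1)$ after a time uniform on $\{0,\dots,N-1\}$. Let the attacker be blind, with $\mathcal U$ and $\mathcal B$ nonempty. Then $e^{S_n}$ averages the likelihood ratios of $\mathcal B$ over change times, using the posterior computed from $\mathcal U$.

Let $\mathcal U$ send $-v^2$ at odd times and $v$ at even times. As $v\to\infty$, at each even $n\le N$ the posterior concentrates on $n-1$. Hence $S_n\to\sum_{i\in\mathcal B}(x_i(n)-1/2)$. These limits are independent and unbounded. For large $N$, the attacker can therefore make $S_n$ cross any fixed threshold with probability close to one.

We repair the rule by recording how much false alarm probability the attacker could have collected so far.

Fix $(\mathcal A,j)$ and an integer $r\ge1$, and put $\tau=\tau_{\mathcal A,j}(2r)$. The indicator of $\{\tau=n\}$ is a function of $y_{\mathcal A_n}$. Let $q_n$ be its integral over the unseen cells $\mathcal A_n\setminus V_n$ against the noise law, with $y_{V_n}$ held fixed. Define the *audit* and its budget by
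$$R_n=\sum_{k=1}^n\frac{q_k}{G_k},\qquad \varepsilon=\frac{\alpha_j}{2^rM}.\tag{6}$$
The audit $R_n$ is a nondecreasing process and is a function of $y_{V_n}$.

The triple $(\mathcal A,j,r)$ *clears* type $j$ at time $\tau$ if $\tau<\infty$ and $R_\tau\le\varepsilon$. The **audited test** $T^*$ stops as soon as every type has been cleared by some triple.

**Theorem 2.** The detector $T^*$ is valid. For each candidate set $\mathcal A$ there is a positive integer-valued function $Z_{\mathcal A}$ of the data of $\mathcal A$, finite $\mathbb P_1$-almost surely, such that
$$\mathbb P_1[Z_{\mathcal A}>r]\le M^2e^{-r}\qquad(r=0,1,\dots)\tag{7}$$
and, whatever the sensors outside $\mathcal A$ send,
$$T^*\le\overline T_{\mathcal A}\triangleq\tau_{\mathcal A}(2Z_{\mathcal A}).\tag{8}$$

*Proof.* *Validity.* Fix an attack $g$ of type $j$ and a triple $(\mathcal A,j,r)$. By Lemma 1, $R_n$ is $\mathcal G_n$-measurable and
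$$\mathbb P_0^g[\tau=n\mid\mathcal G_n]=q_n=G_n(R_n-R_{n-1}).$$
Put $\Delta_n=(R_n-R_{n-1})\mathbf 1\{R_n\le\varepsilon\}$. Since $R_n$ is nondecreasing, $\sum_n\Delta_n\le\varepsilon$. The martingale property of $G_n$ gives, for every $n'$,
$$\mathbb P_0^g[\tau\le n',\ R_\tau\le\varepsilon]=\sum_{n\le n'}\mathbb E_0^g[G_n\Delta_n]=\mathbb E_0^g\Big[G_{n'}\sum_{n\le n'}\Delta_n\Big]\le\varepsilon.$$
Let $n'\to\infty$, and sum over $r$ and the at most $M$ candidate sets. Type $j$ is then cleared with probability at most $\alpha_j$. An alarm requires this event, so (1) holds.

*Speed.* Now evaluate the audit on the true data. Both $q_n$ and $K_n$ are functions of $x_{V_n}$, and $\Lambda_{V_n}=K_nG_n$. Hence
$$\mathbb E_1\Big[\frac{q_n}{G_n}\Big]=\mathbb E_0[K_nq_n]=\mathbb E_0[K_n;\ \tau=n]=\mathbb E_1[e^{-S_n};\ \tau=n].$$
Summing over $n$ gives $\mathbb E_1R_\infty\le\alpha_je^{-2r}$. By Markov's inequality,
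$$\mathbb P_1[R_\infty>\varepsilon]\le M2^re^{-2r}\le Me^{-r}.$$

Let $Z_{\mathcal A}$ be the least $r\ge1$ for which $R_\infty\le\varepsilon$ holds for all $j$. A union bound gives (7). For $r=Z_{\mathcal A}$, every type $j$ is cleared by time $\tau_{\mathcal A,j}(2r)$ whenever that time is finite. This gives (8). ∎

The two theorems combine into the main result. It compares stopping times on the same realization of the honest data.

**Theorem 3.** Under Assumptions 1 and 2, fix a candidate set $\mathcal A$ and an integer $r\ge1$. Write $T(g)$ for the value of $T$ under $H_1$ and attack $g$, and $g^*$ for masking. Below, $g$ ranges over all attacks that leave $\mathcal A$ intact.

1. For every valid $T$, with probability at least $1-2M^2e^{-r}$,
$$T(g^*)\ge\tau_{\mathcal A}(-r)\qquad\text{and}\qquad T^*(g)\le\tau_{\mathcal A}(2r)\ \text{ for all }g.$$
2. If $T$ is valid at the levels $e^{-3r}\alpha_j$, then with probability at least $1-2M^2e^{-r}$,
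$$T^*(g)\le T(g^*)\quad\text{for all }g.$$

*Proof.* Part 1 follows from (5), (7) and (8). For part 2, apply (5) with $L_j+3r$ in place of $L_j$ and with $z=r$. This gives $T(g^*)\ge\tau_{\mathcal A}(2r)$ outside an event of probability at most $Me^{-r}$. Now use (7) and (8). ∎

**Remark 3.** The competitor $T$ may be designed for the particular set $\mathcal A$, while $T^*$ is the same for all sets. In particular, among valid detectors, $T^*$ is nearly optimal both with and without an attack. This is the simultaneous optimality asked for in [1], here for one-sided tests with guaranteed false alarm levels.

## IV. EXTENSIONS

It remains to evaluate the net evidence for particular signals. By the *symmetric model* we mean the following setting.

- The sensors are exchangeable under both hypotheses.
- The types are all sets of at most $c<s/2$ sensors.
- All lags equal $d$, and all levels equal $\alpha$.

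We write $a=|\mathcal A|\in\{s-c,\dots,s\}$ for the number of sensors that are actually honest.

### A. Stationary Signals

**Theorem 4.** Let Assumptions 1 and 2 hold, with views given by fixed lags. Let $\mathbb P_1$ be stationary and ergodic, with $\sup_n n^{-1}\mathbb E_1\log\Lambda_{\mathcal S_n}<\infty$. Then the limits in
$$\Gamma_{\mathcal A}=\min_j\lim_{n\to\infty}\frac1n\mathbb E_1S_n^{\mathcal A,j}$$
exist. As $\alpha_j=\alpha\to0$,
$$\frac{\overline T_{\mathcal A}}{\log(1/\alpha)}\to\frac1{\Gamma_{\mathcal A}}\quad\text{in probability},$$
where $1/0=\infty$. For all valid detectors $T$ and all $t<1/\Gamma_{\mathcal A}$,
$$\mathbb P_1^{\mathcal A}[T\le t\log(1/\alpha)]\to0.$$

**Corollary 1.** Assume also the symmetric model. Let $\Phi(u)=\lim_n n^{-1}\mathbb E_1\log\Lambda_{[u]\times[n]}$, and write $\Gamma(d)$ for $\Gamma_{\mathcal A}$ at lag $d$. Then
$$\Phi(a-c)\le\Gamma(0)\le\frac{a-c}{a}\Phi(a)\le\Gamma(1)\le\Gamma(2)\le\dots\le\Gamma(\infty)=\Phi(a)-\Phi(c).$$

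Both statements are proved in Section VII-B.

### B. Unknown Change Time

Under $H_1$, let a change time $m\ge0$ be drawn from a prior $(p_{m'})$. Given $m$, the cells are independent, and $x_i(k)$ has law $\nu_i$ for $k\le m$ and law $\mu_i$ for $k>m$. The laws $\mu_i$ and $\nu_i$ are distinct and mutually absolutely continuous. Choose positive finite versions of their density ratios and put
$$\ell_{m'}(F)=\sum_{(i,k)\in F,\ k>m'}\log\frac{d\mu_i}{d\nu_i}(x_i(k)).$$
Assumption 1 holds with $\Lambda_F=\sum_{m'}p_{m'}e^{\ell_{m'}(F)}$.

Fix a candidate set $\mathcal A$ that is contained in no $\mathcal C_j$. This is automatic with an honest majority. Define
$$\beta_i=-2\log\int\sqrt{d\mu_i\,d\nu_i},\qquad\beta=\min_j\sum_{i\in\mathcal A\setminus\mathcal C_j}\beta_i>0.$$
Let $D_{\mathcal A}(T)=\sup_g\mathbb E_1^g(T-m)^+$, where the supremum is over attacks that leave $\mathcal A$ intact. Let $D^*_{\mathcal A}$ be its infimum over valid detectors.

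**Theorem 5.** In this model, for every prior, all views allowed by Assumption 2, and every valid $T$,
$$\mathbb E_1^{\mathcal A}\big[(\overline T_{\mathcal A}-T)^+;\ m<T<\infty\big]\le1+\frac{9+8\log M}{\beta}.\tag{9}$$
If the prior is uniform on $\{0,\dots,N-1\}$ and $\alpha=\min_j\alpha_j$, then
$$D_{\mathcal A}(T^*)\le\mathbb E_1(\overline T_{\mathcal A}-m)^+\le D^*_{\mathcal A}+1+\frac{17+15\log M+\alpha\log N}{\beta}.\tag{10}$$

*Proof.* Work under masking, in the filtration generated by $m$, the detector's seed and the received data. A nonnegative variable with tail at most $Me^{-z}$ has mean at most $1+\log M$. Similarly, (7) gives $\mathbb E_1Z_{\mathcal A}\le2+2\log M$.

For each $j$, consider
$$K_ne^{-\ell_m(\mathcal U_n)}\quad(n\ge0),\qquad \exp\Big\{\tfrac12\Big((n-m)\sum_{i\in\mathcal B}\beta_i-\ell_m(\mathcal B_n)\Big)\Big\}\quad(n\ge m).\tag{11}$$
Both are positive martingales starting at 1. For the first, integrate its $n$-th factor over $x_{\mathcal U}(n)$. For the second, use the definition of $\beta_i$.

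On $\mathcal E=\{m<T<\infty\}$, divide each martingale by its value at $T$. Let $\xi$ and $\zeta$ be the logarithms of their respective suprema over $n\ge T$ and over $j$. Put $Y=\max_j(L_j-S_T^{\mathcal A,j})^+$. By Ville's inequality and (4), each of $\xi,\zeta,Y$ has integral at most $1+\log M$ over $\mathcal E$.

The posterior probability that $m<n$, given the received data, is
$$\pi_n=\Lambda_{\mathcal A_n}^{-1}\sum_{m'<n}p_{m'}e^{\ell_{m'}(\mathcal A_n)}.$$
Therefore $\mathbb P_1^{\mathcal A}[\mathcal E,\ \pi_T\le e^{-z}]\le e^{-z}$, and $\log(1/\pi_T)$ has integral at most 1 over $\mathcal E$.

On $\mathcal E$, keeping only the terms with $m'<T$ gives
$$\Lambda_{\mathcal A_{T+t}}\ge\pi_T\,\Lambda_{\mathcal A_T}\,e^{\ell_m(\mathcal A_{T+t}\setminus\mathcal A_T)}.$$
With the definitions of $\xi$ and $\zeta$, this yields, for all $j$ and integers $t\ge0$,
$$S_{T+t}^{\mathcal A,j}\ge L_j-Y-\log(1/\pi_T)-\xi-2\zeta+\beta t.$$
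Hence, on $\mathcal E$,
$$(\overline T_{\mathcal A}-T)^+\le1+\frac{2Z_{\mathcal A}+Y+\log(1/\pi_T)+\xi+2\zeta}{\beta}.\tag{12}$$
Integration gives (9).

For (10), let $\xi_0,\zeta_0$ be the logarithms of the suprema of the original martingales (11), again over $n$ and $j$. Since $\Lambda_{\mathcal A_n}\ge e^{\ell_m(\mathcal A_n)}/N$, we have $S_{m+t}\ge\beta t-\log N-\xi_0-2\zeta_0$. Thus
$$(\overline T_{\mathcal A}-m)^+\le1+\frac{\log(N/\alpha)+2Z_{\mathcal A}+\xi_0+2\zeta_0}{\beta}.\tag{13}$$

Take a valid $T$ of finite delay. Before the change all received data are pure noise, so $\mathbb P_1^{\mathcal A}[T\le m]\le\alpha$. Use (12) on $\{T>m\}$ and (13) on $\{T\le m\}$. This bounds $\mathbb E_1(\overline T_{\mathcal A}-m)^+$ by
$$D_{\mathcal A}(T)+1+\frac{(9+8\log M)+(7+7\log M)+\alpha\log(N/\alpha)}{\beta}.$$
Since $\alpha\log(1/\alpha)\le1$, taking the infimum over $T$ gives the second inequality in (10). The first is (8). ∎

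The next theorem, proved in Section VII-C, gives the delay itself. Write $I_i=D(\mu_i\|\nu_i)$ and $I_{\mathcal A}=\sum_{i\in\mathcal A}I_i$.

**Theorem 6.** In the model of Theorem 5, suppose that all $I_i$ are finite, the prior is uniform on $\{0,\dots,N-1\}$, the views are given by lags, and $\alpha_j=\alpha$. Put $\mathcal U^j=\mathcal A\cap\mathcal C_j$ and $\mathcal B^j=\mathcal A\setminus\mathcal C_j$. If $\mathcal U^j\ne\emptyset$, let $t_j\ge0$ be the unique solution of
$$I_{\mathcal U^j}\,t+\sum_{i\in\mathcal B^j}I_i\,(t-d_i^j)^+=\log N.\tag{14}$$
Otherwise put $t_j=0$. Keep the sensor laws and the compromised sets fixed. Then, as $\alpha\to0$, uniformly in $N$ and in the lags,
$$D^*_{\mathcal A}\sim D_{\mathcal A}(T^*)\sim\max\left\{\frac{\log(N/\alpha)}{I_{\mathcal A}},\ \max_j\frac{\log(N/\alpha)-I_{\mathcal U^j}t_j}{I_{\mathcal B^j}}\right\}.\tag{15}$$

Informally, $t_j$ is the length of the longest apparent change that type $j$ can find in $N$ steps of noise. The suspect sensors count as evidence for that long, and no longer.

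**Corollary 2.** Under the assumptions of Theorem 6, in the symmetric model with $I_i=I$,
$$D^*_{\mathcal A}\sim\max\left\{\frac{\log(N/\alpha)}{aI},\ \frac{\log(1/\alpha)}{(a-c)I}+\frac{(\log N-cId)^+}{aI}\right\}.\tag{16}$$
Here $0\cdot\infty=0$.

*Proof.* If $|\mathcal U^j|=u$, solving (14) shows that the term of type $j$ in (15) equals
$$\frac{\log(1/\alpha)}{(a-u)I}+\frac{(\log N-uId)^+}{aI}.$$
This is convex in $u\in\{0,\dots,c\}$, so its maximum is attained at $u=0$ or $u=c$. ∎

**Remark 4.** The first term in (16) is the optimal delay when the honest set is known. It is the maximum exactly when
$$c\log(1/\alpha)\le(a-c)\min\{\log N,\ cId\}.$$
Also, (16) takes its blind value whenever $d\ge\log(1/\alpha)/((a-c)I)$. To first order, keeping the honest data secret for this long is as good as keeping them secret forever.

### C. Attackers That Know the Future

The last result identifies an attacker against whom the suspect sensors are useless. It is proved in Section VII-D.

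**Proposition 1.** Keep Assumption 1, but let every attacker see the entire honest record, future included. Define (3) with $S_n=\log\Lambda_{\mathcal B_n}$. Then (5) holds for every valid detector. The detector $\max_j\min_{\mathcal A}\tau_{\mathcal A,j}(\log M)$ is valid and stops by $\tau_{\mathcal A}(\log M)$ for every $\mathcal A$.

In the symmetric model, the optimal rate for the signals of Theorem 4 becomes $\Phi(a-c)$. The optimal delay for the signals of Theorem 6 becomes asymptotic to $\log(N/\alpha)/((a-c)I)$.

## V. NUMERICAL EXAMPLES

Take $s=10$, $c=4$, $I=0.02$, $N=10^9$ and $\alpha=10^{-4}$. The table evaluates the first-order delay formulas. It is not a simulation.

| Honest sensors | Honest set known | Blind | Lag 100 | Real time | Knows the future |
|---|---|---|---|---|---|
| $a=6$ | 249 | 249 | 336 | 403 | 748 |
| $a=10$ | 150 | 150 | 150 | 180 | 249 |

For a stationary example, let all sensors observe one zero-mean stationary Gaussian signal in independent unit white Gaussian noise. If the signal has bounded spectral density $f$, Szegő's limit theorem gives
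$$\Phi(u)=\frac1{4\pi}\int_{-\pi}^{\pi}\big[uf(\lambda)-\log(1+uf(\lambda))\big]\,d\lambda.$$
When $f$ is scaled toward zero, $\Phi(u)\sim u^2\Phi(1)$. With $c$ compromised sensors, the optimal rate against a blind attacker is then asymptotic to $s(s-2c)\Phi(1)$. A test based on $s-2c$ trusted sensors attains only $(s-2c)^2\Phi(1)$. For $s=10$ and $c=4$, the ratio is five.

## VI. CONCLUSION

For one-sided detection in independent noise, the game against causal Byzantine attackers with prescribed views reduces to the passage times of the net evidence. Masking and imitation give the lower bound, and the audited test matches it up to a shift of threshold with exponential tails. The rate $(s-2c)I$ of [1] is the case in which the attacker's view is irrelevant. For change detection, the reduction gives the first-order delay for every pattern of lags.

We have not treated noise that is dependent across sensors, or eavesdropping through a noisy channel. In both cases the attacker holds information that the detector cannot audit. We also make no claim of computational efficiency, since the test ranges over all types and evaluates conditional crossing probabilities.

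## VII. APPENDIX

### A. Proof of Lemma 1

*Part 1.* The views increase, so all values sent by $\mathcal U$ up to time $n$ are $\mathcal G_n$-measurable. So are the honest cells in $V_n$. The cells of $\mathcal A_n\setminus V_n$ are honest and lie outside $\mathcal W_n^j$, which gives their law and their independence of $\mathcal G_n$.

Likewise, the cells of $V_n^-\setminus V_{n-1}$ are honest and independent of $\mathcal G_{n-1}$. Assumption 1 then gives $\mathbb E_0^g[\Lambda_{V_n^-}\mid\mathcal G_{n-1}]=\Lambda_{V_{n-1}}$. This is the martingale property of $G_n$.

*Part 2.* For $F\subseteq F'$, the ratio $\Lambda_{F'}/\Lambda_F$ is the conditional density of the added cells under $\mathbb P_1$. Thus $\mathbb E_1[\Lambda_F/\Lambda_{F'}\mid x_F]=1$. Apply this to each factor of $1/K_n$ and $1/G_n$.

Finally, integrating over $x_{\mathcal U}(n)$ shows that $K_n$ is a $\mathbb P_0$-martingale for $\sigma(x_{\mathcal A_n})$. Hence $K_n/\Lambda_{\mathcal A_n}=e^{-S_n}$ is a $\mathbb P_1$-martingale. ∎

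### B. Proofs of Theorem 4 and Corollary 1

All log-densities below are integrable, by the finite divergence assumption. If $F\subseteq F'$ are disjoint from a finite cell set $H$, then
$$\mathbb E_1\left[\frac{\Lambda_{F\cup H}/\Lambda_F}{\Lambda_{F'\cup H}/\Lambda_{F'}}\ \middle|\ x_{F'}\right]=1.\tag{17}$$
Indeed, the denominator is the conditional density of $x_H$, and the numerator integrates to one. By Jensen's inequality, $\mathbb E_1\log(\Lambda_{F\cup H}/\Lambda_F)$ is nonnegative and nondecreasing in $F$.

**Proof of Theorem 4.** Fix $(\mathcal A,j)$ and put $\psi_k=\log(\Lambda_{V_k}/\Lambda_{V_k^-})$. For $k\ge p$, define $\psi_k^{(p)}$ in the same way, keeping only cells with times in $(k-p,k]$. By stationarity, $\psi_k^{(p)}$ is almost surely a time shift of $\psi_p$.

By (17), $\mathbb E_1\psi_k$ increases to a limit $\bar\psi\ge0$. The limit is finite because $\mathbb E_1\log K_n\le\mathbb E_1\log\Lambda_{\mathcal S_n}$. Also by (17),
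$$\exp\sum_{k=p}^n(\psi_k^{(p)}-\psi_k)$$
is a positive martingale, so it is almost surely bounded. Put $X_n=n^{-1}\log K_n$. The ergodic theorem gives $\liminf X_n\ge\mathbb E_1\psi_p$ for each $p$. Hence $\liminf X_n\ge\bar\psi$ almost surely.

Since $\mathbb E_1[1/K_n]=1$, the negative part of $X_n$ has mean at most $1/n$. Dominated convergence now gives $\mathbb E_1(\bar\psi-X_n)^+\to0$. Together with $\mathbb E_1X_n\to\bar\psi$, this proves $X_n\to\bar\psi$ in $L^1$.

The same argument with $\mathcal U=\mathcal A$ applies to $n^{-1}\log\Lambda_{\mathcal A_n}$. Thus $S_n/n$ converges in $L^1$ to a constant $\Gamma_{\mathcal A,j}$. This constant is nonnegative because $\mathbb E_1e^{-S_n}=1$.

Let $\sigma_b$ be the first time that $S_n\ge b$. Optional stopping gives $\mathbb E_1[e^{-S_n};\sigma_b\le n]\le e^{-b}$. Therefore, for $v\ge0$,
$$\mathbb P_1[S_n\ge b]\le\mathbb P_1[\sigma_b\le n]\le\mathbb P_1[S_n>b-v]+e^{-v}.$$
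Taking $v=\sqrt b$ shows that $\sigma_b/b\to1/\Gamma_{\mathcal A,j}$ in probability. Hence $\tau_{\mathcal A}(z)/\log(1/\alpha)\to1/\Gamma_{\mathcal A}$ for each fixed $z$. Apply (5), (7) and (8), and let their free parameters $z$ and $r$ grow. ∎

**Proof of Corollary 1.** By Lemma 1, every attack of type $j$ satisfies $\mathbb E_0^ge^{S_n}=\mathbb E_0^gG_n=1$. Let $S_n'$ belong to a weaker type, with a smaller compromised set or longer lags. Its imitation attack is also an attack of type $j$. Hence $\mathbb E_1e^{S_n-S_n'}=1$, and Jensen's inequality gives $\mathbb E_1S_n\le\mathbb E_1S_n'$.

So the minimum over types is attained at $|\mathcal U|=c$, and $\Gamma(d)$ is nondecreasing. Remark 1 gives $\Gamma(\infty)=\Phi(a)-\Phi(c)$.

For $\mathcal R\subseteq\mathcal A$ of size $u$, put
$$\phi_n(u)=\mathbb E_1\log\frac{\Lambda_{\mathcal A_{n-1}\cup(\mathcal R\times\{n\})}}{\Lambda_{\mathcal A_{n-1}}}.$$
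By exchangeability and (17), $\phi_n$ is convex, with $\phi_n(0)=0$. Thus $\phi_n(u)\le(u/a)\phi_n(a)$.

At lag 0, the $n$-th increment of $\mathbb E_1S_n$ is $\phi_n(a-c)$. This is at most $\frac{a-c}a\phi_n(a)$, and by (17) it is at least $\mathbb E_1\log(\Lambda_{\mathcal B_n}/\Lambda_{\mathcal B_{n-1}})$. At lag 1, the increment is $\phi_n(a)-\phi_n(c)\ge\frac{a-c}a\phi_n(a)$. Averaging over $n$ proves the remaining inequalities. ∎

### C. Proof of Theorem 6

Put $\kappa=\log(N/\alpha)$. It suffices to prove (15) along sequences with
$$\frac{\log N}{\kappa}\to h\in[0,1],\qquad \frac{d_i^j}{\kappa}\to\delta_i^j\in[0,\infty],$$
since every sequence has such a subsequence.

Fix $j$ and put $n(t)=m+\lfloor t\kappa\rfloor$. We write $X(t)\approx f(t)$ if $X(t)/\kappa\to f(t)$ in probability, uniformly on bounded intervals. If $\mathcal U\ne\emptyset$, the function
$$w(t)=I_{\mathcal U}t+\sum_{i\in\mathcal B}I_i(t-\delta_i^j)^+$$
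is continuous and strictly increasing. Hence $t_j/\kappa\to u$, where $w(u)=h$. Since $w(t)\le I_{\mathcal A}t$, we have $u\ge h/I_{\mathcal A}$.

**Part 1: the likelihood ratios.** Suppose $\mathcal U\neq\emptyset$. For $n>m$,
$$\Lambda_{V_n}=\frac{(N-n)^+}{N}+\frac{e^{\ell_m(V_n)}}{N}H_n,\qquad H_n=\sum_{0\le m'<\min\{n,N\}}e^{\ell_{m'}(V_n)-\ell_m(V_n)}\ge1.\tag{18}$$
Given $m$, the square root of the term indexed by $m'$ is a product of independent factors with means $e^{-\beta_i/2}$. There are at least $|m-m'|$ factors, because $V_n\supseteq\mathcal U_n$. With $\rho=\max_ie^{-\beta_i/2}<1$, it follows that $\mathbb E_1\sqrt{H_n}\le2/(1-\rho)$. Markov's inequality and a union bound give
$$\max_{m<n\le n(t)}\log H_n=o_P(\kappa).$$

The strong law gives $\ell_m(V_{n(t)})\approx w(t)$. Ville's inequality under $\mathbb P_1$ gives $\sup_n1/\Lambda_{V_n}=O_P(1)$. Before the change the data have law $\mathbb P_0$, so it also gives $\sup_{n\le m}\Lambda_{V_n}=O_P(1)$. With (18), we obtain
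$$\log\Lambda_{V_{n(t)}}\approx(w(t)-h)^+.\tag{19}$$
All these statements also hold for $\mathcal A_n$, by taking $\mathcal U=\mathcal A$. In particular,
$$\log\Lambda_{\mathcal A_{n(t)}}\approx(I_{\mathcal A}t-h)^+.\tag{20}$$

**Part 2: the manufactured evidence.** Again suppose $\mathcal U\ne\emptyset$. By Lemma 1 and Ville's inequality, $\log K_n$ and $\log G_n$ are bounded below by $-O_P(1)$, uniformly in $n$. Their sum is $\log\Lambda_{V_n}$. By (19), both are therefore $o_P(\kappa)$ at the times $n(t)$, uniformly for $t\le u$.

Given $m$, the processes
$$K_ne^{-\ell_m(\mathcal U_n)}\qquad\text{and}\qquad G_ne^{-\ell_m(V_n\setminus\mathcal U_n)}$$
are positive martingales for $\sigma(x_{V_n})$. In each case, integrating the new factor over its new cells gives 1. Apply Ville's inequality from time $n(u)$, together with the strong law. Uniformly for bounded $t\ge u$,
$$\begin{aligned}\kappa^{-1}\log K_{n(t)}&\le I_{\mathcal U}(t-u)+o_P(1),\\ \kappa^{-1}\log G_{n(t)}&\le w(t)-h-I_{\mathcal U}(t-u)+o_P(1).\end{aligned}$$
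By (19), the left sides add up to $w(t)-h+o_P(1)$. Both bounds are thus equalities up to $o_P(1)$. With (20),
$$S_{n(t)}\approx e(t)\triangleq(I_{\mathcal A}t-h)^+-I_{\mathcal U}(t-u)^+.\tag{21}$$
If $\mathcal U=\emptyset$, then $K_n=1$, and (21) holds without its last term.

**Part 3: passage times.** The function $e$ vanishes on $[0,h/I_{\mathcal A}]$. After that it is strictly increasing and equals
$$\min\{I_{\mathcal A}t,\ I_{\mathcal B}t+I_{\mathcal U}u\}-h.$$
The scaled threshold tends to $1-h$. We have $e(t)>1-h$ exactly when
$$t>t_j^*\triangleq\max\Big\{\frac1{I_{\mathcal A}},\ \frac{1-I_{\mathcal U}u}{I_{\mathcal B}}\Big\}.$$

Since $\sup_{n\le m}S_n\le O_P(1)$ and $\alpha\to0$, a crossing before the change has vanishing probability. If $h<1$, (21) now gives, for each fixed $z$,
$$\frac{\tau_{\mathcal A,j}(z)-m}{\kappa}\to t_j^*\quad\text{in probability}.\tag{22}$$

If $h=1$, then $t_j^*=1/I_{\mathcal A}$, and (21) gives the upper bound in (22). For the lower bound, fix $t<1/I_{\mathcal A}$. Equation (18) for $\mathcal A_n$ gives $\max_{m<n\le n(t)}\Lambda_{\mathcal A_n}\le1+o_P(1)$. Hence $\max_{n\le n(t)}S_n\le O_P(1)$, while the threshold tends to infinity. So (22) holds in this case too.

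**Part 4: expectations.** By (7) and (22), $(\overline T_{\mathcal A}-m)^+/\kappa\to\max_jt_j^*$ in probability. By (13), this variable is at most a constant plus a term tending to zero in $L^1$. Its mean therefore has the same limit.

The error term in (10) is $O(1+\alpha\log N)=o(\kappa)$. Hence $D^*_{\mathcal A}/\kappa$ and $D_{\mathcal A}(T^*)/\kappa$ both tend to $\max_jt_j^*>0$. This is also the limit of the right side of (15) divided by $\kappa$. ∎

### D. Proof of Proposition 1

Under $H_0$ and type $j$, the sensors of $\mathcal B$ are honest. By Ville's inequality, $\tau_{\mathcal A,j}(\log M)$ is finite with probability at most $\alpha_j/M$. A union bound over $\mathcal A$ gives validity. The bound on the stopping time holds by definition.

For (5), fix $(\mathcal A,j)$ and a valid $T$. Let $f_n(x_{\mathcal B},v)$ be the probability of $\{T\le n\}$ when $\mathcal B$ reports $x_{\mathcal B}$, $\mathcal U$ reports $v$, and all other sensors report independent noise. Draw independent noise records $v^1,v^2,\dots$ for $\mathcal U$, and put
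$$F_n=\sup_lf_n(x_{\mathcal B},v^l).$$
An attacker who knows $x_{\mathcal B}$ in advance can send a record that nearly attains this supremum. Thus $\mathbb E_0F_n\le\alpha_j$.

Under $\mathbb P_0$, the true record $x_{\mathcal U}$ is exchangeable with the $v^l$ given $x_{\mathcal B}$. Hence $f_n(x_{\mathcal B},x_{\mathcal U})\le F_n$ almost surely. This event involves only times up to $n$, so it also holds almost surely under $\mathbb P_1$.

Let $T'$ be the first $n$ at which $F_n$ exceeds an independent uniform variable on $[0,1]$. It is a randomized stopping time of $x_{\mathcal B}$, with $\mathbb P_0[T'<\infty]\le\alpha_j$. The time $\tau=\tau_{\mathcal A,j}(-z)$ is a function of $x_{\mathcal B}$. Interpreting the index $\infty$ as a limit, we get
$$\mathbb P_1^{\mathcal A}[T<\tau]=\mathbb E_1f_{\tau-1}(x_{\mathcal B},x_{\mathcal U})\le\mathbb E_1F_{\tau-1}=\mathbb P_1[T'<\tau]\le e^{-z}.$$
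The last step is the change of measure in Theorem 1, now with density $\Lambda_{\mathcal B_n}$. A union bound over $j$ gives (5).

Finally, $\log\Lambda_{\mathcal B_n}$ is the net evidence for the set $\mathcal B$ with no suspect sensors. Sections VII-B and VII-C give the limits of its passage times, and the argument for (13) gives uniform integrability in the change model. The smallest $\mathcal B$ has $a-c$ sensors, which yields the stated rate and delay. ∎

## REFERENCES

[1] Z. Li, Y. Mo and F. Hao, "Game theoretical approach to sequential hypothesis test with Byzantine sensors," *Proc. IEEE Conf. Decision and Control*, 2019.

[2] X. Ren, J. Yan and Y. Mo, "Binary hypothesis testing with Byzantine sensors: Fundamental tradeoff between security and efficiency," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[3] Z. Li, Y. Mo and F. Hao, "Distributed sequential hypothesis testing with Byzantine sensors," *IEEE Trans. Signal Process.*, vol. 69, 2021.

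[4] E. Bayraktar and L. Lai, "Byzantine fault tolerant distributed quickest change detection," *SIAM J. Control Optim.*, vol. 53, 2015.

[5] G. Fellouris, E. Bayraktar and L. Lai, "Efficient Byzantine sequential change detection," *IEEE Trans. Inf. Theory*, vol. 64, 2018. arXiv:1609.02661.

[6] Y.-C. Huang, Y.-J. Huang and S.-C. Lin, "Asymptotic optimality in Byzantine distributed quickest change detection," *IEEE Trans. Inf. Theory*, vol. 67, 2021. arXiv:1909.02686.

[7] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi and P. Tabuada, "Secure state estimation against sensor attacks in the presence of noise," *IEEE Trans. Control Netw. Syst.*, vol. 4, 2017. arXiv:1510.02462.

[8] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[9] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

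[10] E. Modak, M. Bakshi, B. K. Dey and V. M. Prabhakaran, "Sequential adversarial hypothesis testing," arXiv:2511.10181.

[11] A. Ramdas, J. Ruf, M. Larsson and W. M. Koolen, "Testing exchangeability: Fork-convexity, supermartingales and e-processes," *Int. J. Approx. Reason.*, vol. 141, 2022.

[12] H. H. Permuter, Y.-H. Kim and T. Weissman, "Interpretations of directed information in portfolio theory, data compression, and hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] P. Grünwald, R. de Heide and W. M. Koolen, "Safe testing," *J. R. Stat. Soc. B*, vol. 86, 2024.

[14] M. Larsson, A. Ramdas and J. Ruf, "The numeraire e-variable and reverse information projection," *Ann. Statist.*, vol. 53, 2025.

[15] K. K. G. Lan and D. L. DeMets, "Discrete sequential boundaries for clinical trials," *Biometrika*, vol. 70, 1983.

[16] M. van Lambalgen, "The axiomatization of randomness," *J. Symbolic Logic*, vol. 55, 1990.

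[17] R. M. Bell and T. M. Cover, "Competitive optimality of logarithmic investment," *Math. Oper. Res.*, vol. 5, 1980.

[18] P. H. Algoet and T. M. Cover, "A sandwich proof of the Shannon–McMillan–Breiman theorem," *Ann. Probab.*, vol. 16, 1988.

[19] M. V. Burnashev, "Data transmission over a discrete channel with feedback. Random transmission time," *Problemy Peredachi Informatsii*, vol. 12, no. 4, 1976.
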